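# Non-revelation Mechanism Design with Sequential Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider winner-pays-bid and all-pay mechanisms that replace each bid by a surrogate value, chosen with the help of samples from the equilibrium bid distribution. For $n$ agents with known independent value distributions, Hartline and Taggart show that $O(n/\epsilon^3)$ samples per agent give a $1-\epsilon$ fraction of the optimum. We show that $O(\log n/\epsilon)$ samples per agent suffice in expectation if the mechanism may decide when to stop sampling. The result holds in every single-dimensional environment, for welfare and, with regular distributions whose supports start at zero, for revenue. The equilibrium remains that of an i.i.d. position auction.

For small $\epsilon$ the bound is tight in both parameters. We construct a single-minded combinatorial auction in which $\Omega(\log n/\epsilon)$ samples per agent are needed by every mechanism that selects each agent's surrogate separately, with a distribution that does not depend on her population's bid distribution. This holds even if the mechanism uses the numerical values of the bids.

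## 1 Introduction

This paper determines how much bid data is needed to run the surrogate approach to non-revelation mechanism design. In that approach, due to Hartline and Taggart (2017), each of $n$ agents is drawn from her own population. Her bid is ranked against $T-1$ other bids from that population, her rank is converted to a surrogate value, and the mechanism maximizes the total surrogate value of the agents it serves.

The approach works because a rank is uniformly distributed however the population bids. No population's strategy can then affect the incentives of another, and an asymmetric auction separates into $n$ symmetric ones. We call a rule for selecting surrogates *invariant* if the distribution of its output does not depend on the bid distribution.

Invariance is paid for in samples. Hartline and Taggart bound the loss of ranking by an $O(\sqrt[3]{n/T})$ fraction of the optimum, so a loss of $\epsilon$ calls for order $n/\epsilon^3$ samples per agent. These samples must come from the equilibrium of the mechanism being run, and they are used even when the designer knows the value distributions exactly.

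We show that the worst-case cost of invariance is $\Theta(\log n/\epsilon)$ expected samples per agent. The dependence on $n$ can be improved exponentially and the dependence on $1/\epsilon$ from cubic to linear, and no invariant rule does better.

### 1.1 Motivating Example: A Single Item

Suppose that $n-1$ agents each have value $1$ with probability $1/(2n)$ and value $0$ otherwise, and that one agent has value $1/2$. The mechanism must decide whether each bid lies in the top $1/(2n)$ of its population. If the number of samples is fixed in advance, it must be at least linear in $n$ (Theorem 16).

Most of these samples are wasted. A bid beats its first $t$ samples with probability $1/(t+1)$, so dismissing the bids that are plainly low costs about $\log n$ samples per agent. Informally, a bid whose quantile is within a factor $1\pm\delta$ of the threshold needs about $n/\delta^2$ samples, but such a bid appears only with probability about $\delta/n$. Giving up at $\delta=\epsilon$ then costs about $1/\epsilon$ in expectation.

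General environments raise three difficulties. An agent faces a random price, so every threshold may matter. Values may be unbounded, so rare errors may be expensive. Finally, stopping early must never reward a lower bid.

### 1.2 Approach and Results

Our selection rule divides quantile space into bins and locates the bid by a sequential test. The accuracy required at each bin boundary is set by the curvature of the welfare or revenue curve there. Suitably normalized, the total curvature of any concave curve is $O(\log n)$. This gives a $1-O(\epsilon)$ approximation from $O(\log n/\epsilon)$ expected samples per agent (Theorem 6).

If samples are read from past iterations of the auction, the number of iterations consulted is the largest number of samples used by any agent. Its expectation is $O((n/\epsilon)\log(1/\epsilon))$, which also improves on $O(n/\epsilon^3)$.

The lower bound (Theorem 15) begins with one threshold. If slightly more bidders move above the threshold, an invariant rule must notice and demote some of them. We show that noticing costs $\Omega(1/\epsilon)$ samples, and that the costs at geometrically spaced thresholds add up, although the same samples are informative about all of them. We then use an affine plane to build an auction in which $\Omega(\log n)$ thresholds matter equally for a constant fraction of the agents.

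Theorem 15 concerns mechanisms that, like those of Hartline and Taggart, select each surrogate separately. We also consider algorithms that use only comparisons but coordinate their sampling across agents. With increasing bids, these need $\Omega(\log n+1/\epsilon)$ samples per agent and $\Omega(n/\epsilon)$ past iterations (Theorem 16). We leave open whether coordination can reduce the product of $\log n$ and $1/\epsilon$ to their sum in general environments. Neither lower bound applies to mechanisms that give up invariance.

### 1.3 Related Work

The model, the use of conditional expectations as surrogates, and the reduction to position auctions come from Hartline and Taggart (2017). We study their sample-based mechanism (their Definition 15), not the version with a fixed batch of stages. Their published paper (Hartline and Taggart, 2019) also ranks against a fixed, polynomial number of samples. The equilibrium analysis in both rests on Chawla and Hartline (2013).

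Distribution-preserving surrogates originate in reductions from mechanism design to algorithm design (Hartline and Lucier, 2010; Hartline et al., 2011). Dughmi et al. (2017) use a random number of samples to make such a reduction exactly incentive compatible.

A separate literature asks how many samples are needed to *learn* a good auction, either from values (Cole and Roughgarden, 2014; Morgenstern and Roughgarden, 2015; Guo et al., 2019) or from bids (Chawla et al., 2014). We count the samples needed to *run* a mechanism whose parameters are given, so the lower bounds of that literature do not apply.

Locating a bid among samples is the same statistical problem as computing a Monte Carlo $p$-value. Besag and Clifford (1991) stop after a fixed number of exceedances, which gives a logarithmic expected sample size. Our rounds use a two-sided form of their idea. Fay and Follmann (2002) and Gandy (2009) control the error at one threshold, and Gandy et al. (2020) treat several. Stopping boundaries that shrink to zero are classical (Chernoff, 1961; Lai, 1988), as are lower bounds by change of measure (Wald, 1945) and approximation by adaptive bisection (Birman and Solomjak, 1967). Our problem differs in that errors are weighted by values, the test must be monotone, and the lower bound must cover rules that see more than comparisons.

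## 2 Preliminaries

There are $n\ge2$ agents with independent nonnegative values and quasilinear utilities. Each value distribution has a finite mean and a positive density on an interval. The feasible allocations form a nonempty set $X\subseteq\{0,1\}^n$, which need not be downward closed. Agent $i$'s quantile $q_i=1-F_i(v_i)$ is uniform on $[0,1]$, and $v_i(q)$ is her value at quantile $q$. Bids are nonnegative. In a winner-pays-bid mechanism the served agents pay their bids, and in an all-pay mechanism everyone does.

For welfare, let $\phi_i(q)=v_i(q)$. For revenue, let $\phi_i(q)=\frac{d}{dq}[q\,v_i(q)]$, and assume that $\phi_i$ is nonincreasing (regularity) and that $v_i(1)=0$. In both cases $\phi_i$ is nonincreasing with mean $\mu_i\geq0$. The *virtual surplus* of a mechanism is $\mathbb E[\sum_i\phi_i(q_i)x_i]$. Define
$$f(y)=\max_{x\in X}\sum_i y_ix_i,\qquad \mathrm{OPT}=\mathbb E\,f(\phi_1(q_1),\dots,\phi_n(q_n)).$$

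**Theorem 1** (Myerson, 1981). *In Bayes-Nash equilibrium, interim allocations are nondecreasing in value. Under the revenue assumptions above, if agents of value zero pay nothing, expected revenue equals virtual surplus. The optimal revenue is $\mathrm{OPT}$.*

A *position auction* with weights $w^1\ge\dots\ge w^T$ serves the $r$th highest of $T$ bidders with probability $w^r$, breaking ties at random.

**Theorem 2** (see Chawla and Hartline, 2013). *A winner-pays-bid or all-pay position auction with i.i.d. bidders has a symmetric equilibrium. In every symmetric equilibrium, interim allocations agree almost everywhere with those from assigning positions in order of value.*

This is the elementary part of their result, and it does not require bounded values. If the weights are all equal, it is immediate. Otherwise Myerson's payment identity gives a strictly increasing equilibrium. No symmetric equilibrium has an atom of bids, since almost every bidder at the atom would gain by bidding slightly more, and monotonicity then forces the order of bids to be the order of values.

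We say that $Y$ is *dominated* by $Y'$ if $\mathbb E\,h(Y)\le\mathbb E\,h(Y')$ for all convex $h$. Any conditional expectation of $Y'$ is dominated by $Y'$, and so is $cY'+(1-c)\mathbb E Y'$ for $c\in[0,1]$. Replacing independent coordinates by dominated ones cannot raise the expectation of a convex function. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Sequential Surrogate Mechanisms

This section extends surrogate selection rules to allow early stopping, and shows that the equilibrium is unaffected.

### 3.1 Sequential Selection Rules

**Definition 3.** A *selection rule* receives a bid, draws samples one at a time from a distribution $G$, and eventually outputs a surrogate. It may use private randomness. We write $N$ for the number of samples it draws. The rule is:

1. *invariant* if, when the bid is also drawn from $G$, it stops almost surely and the distribution of its output is the same for every $G$;
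2. *ordinal* if it observes only whether each sample is above or below the bid, with ties broken by independent uniform tags;
3. *monotone* if it is ordinal and, for fixed private randomness, changing a sample from above to below never lowers the surrogate.

A bid drawn from $G$ has a uniform quantile $q$ in $G$ once the tags are included. Given $q$, each sample is above the bid independently with probability $q$. Hence every ordinal rule that stops almost surely is invariant. Ranking against $T-1$ samples is one example.

**Definition 4.** A *surrogate mechanism* runs a selection rule for each agent $i$, independently, on samples from a distribution $G_i$. A *stage algorithm* maps the surrogates to a feasible allocation, and payments are winner-pays-bid or all-pay. A strategy profile is a *stationary equilibrium* if it is a Bayes-Nash equilibrium when each $G_i$ is the bid distribution that the profile induces for agent $i$.

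### 3.2 Equilibrium Analysis

The following argument adapts Theorems 12 and 16 of Hartline and Taggart (2017).

**Theorem 5.** *Suppose that the selection rules are monotone and draw at most $T-1$ samples, and that each agent's allocation is nondecreasing in her surrogate. Then there are position weights $w_i^1\ge\dots\ge w_i^T$ such that the stationary equilibria are exactly the profiles in which each population plays a symmetric equilibrium of its own position auction. In each of them, the virtual surplus and the joint distribution of the sample counts are the same as if agents bid their values.*

*Proof.* Imagine that all $T-1$ samples are drawn, though some are never read. By invariance, the distribution of the other agents' surrogates does not depend on their strategies. Given that agent $i$'s bid has rank $r$, the samples above it form a uniformly random subset of size $r-1$. Her allocation probability is therefore a number $w_i^r$ that does not depend on any strategy. The random subsets can be coupled to grow with $r$, so monotonicity gives $w_i^r\ge w_i^{r+1}$.

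Every bid thus earns the same utility as in the position auction against $T-1$ bids from $G_i$. This proves the first claim. By Theorem 2 the interim allocations, and hence the virtual surplus, are those of truthful bidding. The sample counts depend only on comparisons and private randomness, whose distribution does not depend on the strategies. ∎

## 4 Approximation Analysis

**Theorem 6.** *Let $\epsilon\in(0,1/4]$. For either objective, under the assumptions of Section 2, there are monotone selection rules, the $i$th depending only on $\phi_i$, $n$ and $\epsilon$, with the following property. For every $X$, the winner-pays-bid and all-pay mechanisms that maximize total surrogate value have a stationary equilibrium. Every stationary equilibrium attains at least $(1-12\epsilon)\,\mathrm{OPT}$ and satisfies*
$$\mathbb E[N_i]=O\Big(\frac{\log n}{\epsilon}\Big)\ \text{ for all } i,\qquad \mathbb E\big[\max_iN_i\big]=O\Big(\frac n\epsilon\log\frac1\epsilon\Big).$$

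By Theorem 5, we may analyze the rules on true quantiles. Section 4.1 chooses bins, and Section 4.2 gives a sequential test for an agent's bin. Section 4.3 shows that the resulting surrogate performs well against every price. Section 4.4 combines the agents. Until then we fix one agent and omit her subscript.

### 4.1 Choosing the Bins

Define
$$z=\phi-\mu,\qquad R(a)=\int_0^az(q)\,dq,\qquad B=\max_aR(a)=\mathbb E[z^+]>0.$$
The curve $R$ is concave, with $R(0)=R(1)=0$. The error we tolerate at quantile $a$ is
$$\ell(a)=\epsilon\,(R(a)+B/n).$$
Since $\ell$ is concave and positive,
$$\ell(a')\le\ell(a)\max\Big\{\frac{a'}a,\frac{1-a'}{1-a}\Big\}.\tag{1}$$

Let $\lambda(a)=\min\{a,1-a\}$, and let $s$ be the power of two in $(\epsilon/(2n),\epsilon/n]$. The *octaves* are the intervals $[2^{-j-1},2^{-j}]\subseteq[s,1/2]$ and their reflections about $1/2$. On an octave $O$ we have $|O|\le\lambda\le2|O|$, and $\ell$ varies by a factor of at most two. For a concave function $Q$, let $\nu_Q$ be the nonnegative measure $-Q''$.

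**Definition 7.** Starting from each octave $O$, repeatedly bisect any interval $I$ with $|I|\,\nu_R(\operatorname{int}I)>\min_O\ell$. The *bins* are the resulting intervals together with $[0,s]$ and $[1-s,1]$. Their endpoints are $0=a_0<a_1<\dots<a_{K+1}=1$, and bin $k$ is $[a_{k-1},a_k]$. The points $a_1,\dots,a_K$ are the *breakpoints*.

The bisection ends because $\nu_R(O)$ is finite. Let $\bar z$ be the average of $z$ on each bin, and let $\bar R$ be its integral, which interpolates $R$ linearly. The interpolation error on a bin $I$ is at most $|I|\,\nu_R(\operatorname{int}I)$, so
$$\bar R\ge R-\ell\quad\text{on }[s,1-s].\tag{2}$$

Write $\lambda_k=\lambda(a_k)$ and $\ell_k=\ell(a_k)$. Let $\Delta_k$ be the drop in $\bar z$ at $a_k$, and let $g_k$ be the length of the shorter adjacent bin. The *resolution* of breakpoint $k$ is
$$\rho_k=c_0\Big(\frac{\lambda_k}{g_k}+\frac{\lambda_k\Delta_k}{\ell_k}\Big)^{-1},$$
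where $c_0\le1/4$ is an absolute constant fixed in Lemma 12. Testing breakpoint $k$ will cost $O(1/\rho_k)$ samples. The next lemma, proved in Appendix A, bounds the total.

**Lemma 8.** *We have $\sum_k1/\rho_k=O(\log n/\epsilon)$. The sum over the breakpoints in any one octave is $O(1/\epsilon)$.*

### 4.2 Sequential Binning

We turn comparisons into coin flips. A flip is heads with probability $s/(1+2s)$, and tails with the same probability, without any sample being drawn. Otherwise we draw a sample and report heads if it is above the bid. At quantile $q$ the coin has bias $\beta=(q+s)/(1+2s)$ and log-odds
$$\theta(q)=\ln\frac{q+s}{1-q+s}.$$
Let $\theta_k=\theta(a_k)$, and define the *margin* $m_k(\sigma)=8\sigma\max\{0,\ln(\sigma/\rho_k)\}$.

**Definition 9.** The *sequential binning rule* keeps a range of bins $[J^-,J^+]$, initially $[1,K+1]$. It plays rounds $\sigma=1/4,1/8,\dots$ as follows.

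1. Flip until there have been, in total, at least $6/\sigma^2$ heads and at least $6/\sigma^2$ tails. Let $\hat\theta=\ln(\text{heads}/\text{tails})$.
2. Call breakpoint $k$ *passed* if $\hat\theta>\theta_k+m_k(\sigma)$, *unreached* if $\hat\theta\le\theta_k-m_k(\sigma)$, and *open* otherwise.
3. Let $k^-$ be the first breakpoint that is not passed, or $K+1$ if all are passed. Let $k^+$ be one more than the last breakpoint that is not unreached, or $1$ if all are unreached.
4. Replace $J^-$ and $J^+$ by the points of the current range nearest to $k^-$ and $k^+$, respectively. If they are equal, stop and output their common value $J$.

We always have $k^-\le k^+$, with equality if no breakpoint is open. The rule therefore stops once $\sigma\le\min_k\rho_k$. By Lemma 8, the target in step 1 never exceeds some $\kappa=O(\epsilon^{-2})$.

Changing tails to heads cannot lower $J$. Indeed, in a round with target $t$,
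$$e^{\hat\theta}=\frac{\max\{t,\ \text{heads before the $t$th tail}\}}{\max\{t,\ \text{tails before the $t$th head}\}},$$
so $\hat\theta$ cannot fall. Both $k^-$ and $k^+$ are nondecreasing in $\hat\theta$. The projection in step 4 is nondecreasing in the point and in both ends of the range, and it leaves a one-point range unchanged. The claim follows by induction over rounds.

The following three lemmas are proved in Appendix B. The first holds for the estimate of every round, whether or not the rule has already stopped.

**Lemma 10.** *Given $q$, in round $\sigma$, each of the events $\hat\theta\ge\theta(q)+d$ and $\hat\theta\le\theta(q)-d$ has probability at most $e^{1-d/\sigma}$, for all $d\ge0$.*

**Lemma 11.** *The expected number of flips is $O(\log n/\epsilon)$. The expected maximum number of flips over the $n$ agents is $O((n/\epsilon)\log(1/\epsilon))$.*

**Lemma 12.** *Let $c_0$ be sufficiently small. For $1\le k\le K$, let $E_k$ be the event that exactly one of $J\le k$ and $q\le a_k$ holds. Then $\Pr[E_k]\le\lambda_k/2$. Moreover, for every $p$ between the values of $\bar z$ on bins $k$ and $k+1$,*
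$$\mathbb E\big[|\bar z(q)-p|\,\mathbf 1_{E_k}\big]\le\ell_k.$$

To apply Theorem 5 we *cap* the rule: after $T-1=\lceil C(\epsilon^{-2}+\ln n)/s\rceil$ flips, it continues with a private fair coin. Heads and tails each have probability at least $s/2$. By a Chernoff bound, for large $C$ the cap changes the output with probability at most $\epsilon/n$ at every $q$. Capping preserves monotonicity, and the capped rule draws no more samples than the original makes flips.

### 4.3 Surrogates vs. Prices

We define surrogates by ironing. For the capped rule, take the upper concave envelope of the points
$$\big(\Pr[J\le k],\ \mathbb E[z\,\mathbf 1_{J\le k}]\big),\qquad k=0,\dots,K+1.$$
Pool the outputs between consecutive vertices of the envelope. The surrogate $\psi$ is $\mu$ plus the slope of the envelope over the pool containing $J$.

Then $\psi$ is nonincreasing in $J$, so the selection rule is monotone. Also $\psi=\mathbb E[\phi\mid\psi]$. Since $\mathbb E(\psi-\mu-p)^+$ is the maximum of height minus $p$ times abscissa over the envelope,
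$$\mathbb E(\psi-\mu-p)^+\ge\mathbb E[(z-p)\mathbf 1_{J\le k}]\quad\text{for all }k\text{ and }p.\tag{3}$$

**Lemma 13.** *For every real $p$,*
$$\mathbb E(\psi-\mu-p)^+\ \ge\ \mathbb E\big((1-3\epsilon)z-p\big)^+-\frac\epsilon n\,(5B+2|p|).$$

*Proof.* Choose $k\in\{0,\dots,K+1\}$ to maximize $(1-2\epsilon)R(a_k)-pa_k$, and call the maximum $V$. We first show that the uncapped rule satisfies
$$\mathbb E[(\bar z-p)\mathbf 1_{J\le k}]\ge V-\epsilon B/n.\tag{4}$$
This is immediate for $k=0$ and $k=K+1$. Otherwise, $p'=p/(1-2\epsilon)$ lies between the slopes of $\bar R$ on either side of $a_k$. Comparing $k$ with $0$ and with $K+1$ gives $|p'|\lambda_k\le R(a_k)$. By Lemma 12,
$$\begin{aligned}\mathbb E[(\bar z-p)\mathbf 1_{J\le k}]&=R(a_k)-p'a_k-\mathbb E[|\bar z-p'|\mathbf 1_{E_k}]+2\epsilon p'\Pr[J\le k]\\&\ge R(a_k)-pa_k-\ell_k-\epsilon|p'|\lambda_k,\end{aligned}$$
which gives (4).

Next, let $a$ maximize $(1-3\epsilon)R(a)-pa$. This maximum equals $\mathbb E((1-3\epsilon)z-p)^+$. Let $a'$ be the point of $[s,1-s]$ nearest to $a$. Concavity gives $R(a')\ge(1-s)R(a)$. Using (2) and $s\le\epsilon/n$,
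$$V\ge(1-2\epsilon)\bar R(a')-pa'\ge(1-3\epsilon)R(a)-pa-\frac\epsilon n(2B+|p|).$$

Capping lowers the left side of (4) by at most $(\epsilon/n)\,\mathbb E|\bar z-p|\le(\epsilon/n)(2B+|p|)$. Finally, $z(q)$ and $\Pr[J\le k\mid q]$ are both nonincreasing, so they have nonnegative covariance on each bin. Replacing $\bar z$ by $z$ therefore cannot lower the expectation. Now apply (3). ∎

### 4.4 Proof of Theorem 6

Maximizing total surrogate value, with ties broken in a fixed order, is a monotone stage algorithm. Theorems 2 and 5 and Lemma 11 give the claims about equilibrium and samples. Since $\psi_i=\mathbb E[\phi_i\mid\psi_i]$ and agents are independent, the virtual surplus is $\mathbb E f(\psi)$.

Let $Y_i=\mu_i+(1-3\epsilon)z_i$. Since $Y_i\ge(1-3\epsilon)\phi_i$, we have $\mathbb Ef(Y)\ge(1-3\epsilon)\mathrm{OPT}$. We replace $Y_i$ by $\psi_i$ one agent at a time. It suffices to show that each step loses at most $9\epsilon\,\mathrm{OPT}/n$.

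Consider step $i$, and let $y_{-i}$ be the other coordinates. If $x_i$ is constant on $X$, nothing is lost, because $Y_i$ and $\psi_i$ have the same mean. Otherwise, for $b\in\{0,1\}$, let $f_b$ be the largest surplus at $(\mu_i,y_{-i})$ among allocations with $x_i=b$. With $p=f_0-f_1$,
$$f(y_i,y_{-i})=f_0+(y_i-\mu_i-p)^+.$$
The price $p$ is independent of $(Y_i,\psi_i)$. By Lemma 13, the loss is at most $(\epsilon/n)(5B_i+2\,\mathbb E|p|)$.

Each coordinate of $(\mu_i,y_{-i})$ has nonnegative mean and is dominated by the corresponding $\phi_j$. Thus $\mathbb Ef_0\ge0$, $\mathbb Ef_1\ge0$ and $\mathbb E\max\{f_0,f_1\}\le\mathrm{OPT}$. Since $|p|=2\max\{f_0,f_1\}-f_0-f_1$, we get $\mathbb E|p|\le2\,\mathrm{OPT}$.

Now fix one allocation that serves $i$ and one that does not, and use the first exactly when $z_i>0$. This earns virtual surplus at least $B_i$, so $B_i\le\mathrm{OPT}$. The step therefore loses at most $9\epsilon\,\mathrm{OPT}/n$. ∎

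The mechanism tolerates errors in its parameters.

**Corollary 14.** *Suppose the rules are built from nonconstant, nonincreasing estimates $\tilde\phi_i$ with nonnegative means, where $|\int_0^a(\tilde\phi_i-\phi_i)|\le\gamma_i$ for all $a$. Then Theorem 6 holds with an additional loss of at most $2\sum_i\gamma_i$.*

*Proof.* In quantile space, the equilibrium interim allocations and the sample counts do not depend on the true distributions. A nonincreasing interim allocation is a mixture of indicators of intervals $[0,a]$, so its virtual surpluses under $\phi_i$ and $\tilde\phi_i$ differ by at most $\gamma_i$. Apply this once to our mechanism and once to the optimal allocation. ∎

## 5 Lower Bounds

We now show that Theorem 6 cannot be improved by any choice of invariant rules. The rules may depend on the value distributions and on the equilibrium, and they need be neither ordinal nor monotone.

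**Theorem 15.** *There are constants $c,\epsilon_0>0$ such that, for every $n\ge128$, every $\epsilon\in(0,\epsilon_0]$ and either objective, there is a single-minded combinatorial auction with $n$ agents, satisfying the assumptions of Section 2, with the following property. Any surrogate mechanism with invariant rules that attains $(1-\epsilon)\mathrm{OPT}$ in a stationary equilibrium has, in that equilibrium,*
$$\frac1n\sum_i\mathbb E[N_i]\ge\frac{c\log n}{\epsilon}.$$

A *comparison algorithm* repeatedly chooses an agent, based on everything it has seen, and learns whether a new sample from her population is above her bid. It stops almost surely and selects an allocation.

**Theorem 16.** *For $n$ and $\epsilon$ as in Theorem 15 and either objective, there is a single-item auction, satisfying the assumptions of Section 2, with the following property. Any comparison algorithm that attains virtual surplus $(1-\epsilon)\mathrm{OPT}$ on strictly increasing bid strategies has*
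$$\frac1n\sum_i\mathbb E[N_i]=\Omega\Big(\log n+\frac1\epsilon\Big),\qquad\mathbb E\big[\max_iN_i\big]=\Omega\Big(\frac n\epsilon\Big).$$

This section proves the bound of Theorem 15 for welfare with discrete values and arbitrary mixed strategies. Appendix C transfers it to distributions with densities and to revenue. Appendix D proves Theorem 16.

### 5.1 The Cost of One Threshold

The next lemma bounds the cost of recognizing an event of probability $q$. It also shows that the cost is incurred at sample sizes near a particular scale $\tau$. This is what will let us add the costs of different thresholds.

**Lemma 17.** *There are constants $c,\eta_0>0$ with the following property. Run an invariant rule on an agent's bid, with samples from her bid distribution. Let $H$ be an event of probability $q\in(0,1/2]$ determined by her value, and let $A$ be an event determined by her surrogate. Suppose $\Pr[H\triangle A]\le\eta q$ with $0<\eta\le\eta_0$. Then, for $\tau=1/(q\eta^2)$,*
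$$\mathbb E\big[\mathbf 1_H\min\{N^2/\tau,\ \tau\}\big]\ge c/\eta.$$

*Proof.* Attach to each sample a hidden label, so that the labeled samples are independent copies of the pair (bid, $\mathbf 1_H$). Let $\delta=7\eta<1$. Define $\Pr'$ by reweighting the bid and every sample, by $1+\delta$ if the label is one and by $1-\delta q/(1-q)$ otherwise.

The bid and samples are still i.i.d., so invariance gives $\Pr'[A]=\Pr[A]\le(1+\eta)q$. Since $\Pr'[H]=(1+\delta)q$,
$${\Pr}'[A^c\mid H]\ge1-\frac{1+\eta}{1+7\eta}\ge3\eta,\qquad\text{whereas}\qquad\Pr[A^c\mid H]\le\eta.$$

Condition on $H$ for the rest of the proof. The agent's own bid then has the same distribution under both measures. Let $\Lambda_t$ be the likelihood ratio of the first $t$ labeled samples, and let $D$ be the event that $\Lambda_t\ge2$ for some $t\le N$. Outside $D$ we have $\Lambda_N<2$, so $\Pr'[A^c\setminus D]\le2\eta$ and hence $\Pr'[D]\ge\eta$. When $\Lambda$ first reaches $2$, it is at most $4$. Therefore $\Pr[D]\ge\eta/4$.

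Under $\Pr$, stop the martingale $\Lambda_t-1$ at the earliest of $N$, $\lfloor\tau\rfloor$ and the first time $\Lambda_t\ge2$. Its increments are at most $2\delta$ in absolute value, and their conditional variances are at most $8\delta^2q=392/\tau$. Burkholder (1973, Theorem 21.1) shows that a martingale $S$ with $S_0=0$ and increments $d_t$ satisfies
$$\mathbb E\sup_tS_t^4\le C\,\mathbb E\Big[\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2\Big]+C\,\mathbb E\sup_td_t^4.$$
On $D$, either $N>\tau$ or the stopped martingale reaches $1$. By Markov's inequality,
$$\eta/4\le\Pr[D]\le C\,\mathbb E\big[\min\{N/\tau,1\}^2\big]+C\eta^4.$$
For small $\eta_0$ the last term is at most $\eta/8$. Thus $\mathbb E[\min\{N/\tau,1\}^2\mid H]\ge c\eta$. Multiplying by $q\tau=\eta^{-2}$ proves the lemma. ∎

### 5.2 An Auction with Many Thresholds

Let $L\ge1$ and $M=64^L$. Fix $L$ distinct slopes in the affine plane over the field with $8^L$ elements. For each *level* $j\in\{1,\dots,L\}$, partition every line of the $j$th slope into *regions* of $2^{2L+j}$ points. Partition each such region into $2^{2L-j}$ *blocks* of $4^j$ points. Two points lie in at most one common region.

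**Definition 18.** The *plane auction* has three kinds of agents.

1. Each of the $M$ points is a *main agent*. Her value lies in $\{1,2,4,\dots,2^L\}$, with $\Pr[v\ge2^j]=q_j:=4^{-j-2}$ for $1\le j\le L$.
2. Each level-$j$ block has a *reserve agent* of value $p_j=\frac34\,2^j$. She counts as a member of that block and its region.
3. Each level-$j$ region has a *sponsor*, who belongs to that region but to no block. The sponsor is *active* with probability $\pi_j=2^{2L+j}/(2LM)$. Her value is $W=25\cdot4^L$ if she is active and zero otherwise.

Two agents are *compatible* if they belong to a common region and not to a common block of that region. For each incompatible pair there is an item that exactly those two demand.

The feasible sets are the pairwise compatible sets. There are at most $2M$ agents, and the expected number of active sponsors is $1/2$. When one sponsor is active, the optimum will typically serve her region, where each main agent must beat the reserve for that level.

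Let $g(y)$ be the largest weight of a feasible set without sponsors. Let $g_\Gamma(y)$ be the same maximum within a region $\Gamma$. It is the sum of the largest weights in the blocks of $\Gamma$. We will use
$$\mathbb E(v-2^{j-1})^+=\sum_{l=j}^L2^{l-1}q_l\le2^jq_j.\tag{5}$$

**Lemma 19.** *We have $\mathbb E\,g(v)\le6\cdot4^L$, and hence $\mathrm{OPT}\le19\cdot4^L$.*

*Proof.* By (5), the largest value in a level-$j$ block has mean at most $p_j+4^j2^jq_j\le2^j$. So $\mathbb Eg_\Gamma\le4^L$. The block maxima within a region are independent and lie in $[0,2^L]$. Using $e^t\le1+2t$ on $[0,1]$, we get $\mathbb E\exp(g_\Gamma/2^L)\le\exp(2\cdot2^L)$. There are at most $M$ regions, so
$$\mathbb E\max_\Gamma g_\Gamma\le2\cdot4^L+2^L\ln M\le4.1\cdot4^L.$$

Now consider a feasible set contained in no region. It consists of main agents, and no line of the chosen slopes contains all of it. A member off such a line is compatible with at most $L-1$ points on the line, so each such line contains fewer than $L$ members. All members lie on the $L$ such lines through any one member. The set therefore has at most $L^2$ members and weight at most $L^22^L\le\frac98\,4^L$.

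Adding the two bounds gives the first claim. Sponsors add at most $W/2$ in expectation. ∎

### 5.3 Proof of Theorem 15

Take the largest $L$ with $2\cdot64^L\le n$, and pad the plane auction with agents of value zero. Then $M\ge n/128$ and $L=\Theta(\log n)$.

Let $\hat v_i$ be the conditional expectation of $v_i$ given agent $i$'s surrogate. By independence, the mechanism's welfare is at most $\mathbb Ef(\hat v)$. For a main agent $i$ and a level $j$, define
$$H_{ij}=\{v_i\ge2^j\},\qquad A_{ij}=\{\hat v_i>p_j\},\qquad\eta_{ij}=\Pr[H_{ij}\triangle A_{ij}]/q_j.$$
Since $|v_i-p_j|\ge2^j/4$ always,
$$\mathbb E(v_i-p_j)^+-\mathbb E(\hat v_i-p_j)^+=\mathbb E\big[|v_i-p_j|\,\mathbf 1_{H_{ij}\triangle A_{ij}}\big]\ge2^jq_j\eta_{ij}/4.\tag{6}$$

*High welfare forces small errors.* Replace the coordinates of $\hat v$ by those of $v$ one at a time, leaving the main agents for last. By Jensen's inequality no step lowers the expectation of $f$, even conditional on the other coordinates.

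Consider the step for main agent $i$, with other coordinates $y_{-i}$. Let $\Gamma$ be her level-$j$ region. Let $D_{ij}$ be the event that

- the sponsor of $\Gamma$ is the only active sponsor;
- every other main agent in $i$'s block of $\Gamma$ has weight at most $p_j$; and
- $g(0,y_{-i})\le24\cdot4^L$.

The first condition has probability at least $\pi_j/2$ and is independent of the other two. Each coordinate of $y_{-i}$ is dominated by the true value. By (5) and Markov's inequality, a main agent's coordinate exceeds $p_j$ with probability at most $4q_j$, so the second condition fails with probability at most $1/4$. By Lemma 19 and Markov's inequality, so does the third. Hence $\Pr[D_{ij}]\ge\pi_j/4$.

Suppose $D_{ij}$ holds and $y_i\in[0,2^L]$. Every feasible set without the active sponsor has weight at most $24\cdot4^L+2^L\le W$. Thus $f(y)=W+g_\Gamma(y)$, which is $(y_i-p_j)^+$ plus a term that does not depend on $y_i$. For fixed $i$ the events $D_{ij}$ are disjoint. Summing (6) over all steps,
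$$19\epsilon\cdot4^L\ \ge\ \mathbb Ef(v)-\mathbb Ef(\hat v)\ \ge\ \sum_{i,j}\frac{\pi_j}4\cdot\frac{2^jq_j\eta_{ij}}4\ =\ \frac{4^L}{512}\cdot\frac1{LM}\sum_{i,j}\eta_{ij}.$$
At least half of the $LM$ pairs therefore have $\eta_{ij}\le\eta:=2\cdot10^4\epsilon$.

*The costs add up.* Choose $\epsilon_0$ so that $\eta\le\eta_0$. The scales $\tau_j=1/(q_j\eta^2)$ grow by factors of four. Summing separately over $\tau_j\le N$ and $\tau_j>N$ gives
$$\sum_j\min\{N^2/\tau_j,\ \tau_j\}\le3N\qquad\text{for every }N\ge0.$$
Applying Lemma 17 to each pair with $\eta_{ij}\le\eta$,
$$3\sum_i\mathbb E[N_i]\ge\frac{LM}2\cdot\frac c\eta=\Omega\Big(\frac{n\log n}\epsilon\Big).$$
Together with Appendix C, this proves the theorem. ∎

The proof uses invariance only for bid distributions whose density relative to the actual one is $1\pm O(\epsilon)$.

## A Proof of Lemma 8

We first show that for $Q\in\{R,\bar R\}$ and every octave $O$,
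$$\int_{(0,1)}\frac\lambda\ell\,d\nu_Q\le\frac{4\ln(1+n)}\epsilon,\qquad\int_O\frac\lambda\ell\,d\nu_Q\le\frac4\epsilon.\tag{7}$$
By symmetry we consider $a\le1/2$. Let
$$U(a)=\int_{(0,a]}t\,d\nu_Q(t)=Q(a)-aQ'(a+).$$
Concavity gives $Q'(a+)\ge-Q(a)/(1-a)$, so $U\le2Q\le2R\le2B$. Consequently $\ell\ge\frac\epsilon2(U+2B/n)$, and
$$\int_{(0,1/2]}\frac\lambda\ell\,d\nu_Q\le\frac2\epsilon\int_{(0,1/2]}\frac{dU}{U+2B/n}\le\frac2\epsilon\ln(1+n).$$
The last step remains valid at jumps because $U$ is right-continuous. On an octave with right endpoint $a$, the integral is at most $2U(a)/\ell(a)\le4/\epsilon$. This proves (7).

Taking $Q=\bar R$ in (7) bounds the terms $\lambda_k\Delta_k/\ell_k$. Charge each term $\lambda_k/g_k$ to the shorter adjacent bin. Each of the two end bins is charged at most $1$. A bin $I$ in an octave $O$ is charged at most $4|O|/|I|$.

An octave that was never bisected is thus charged at most $4$. In any other octave, every bin is half of a bisected interval. Every bisected interval contains a minimal one, and the intervals containing a given minimal one have doubling lengths. The minimal intervals have disjoint interiors, so the bisection criterion gives
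$$\sum_{\text{bins}}\frac1{|I|}\le4\sum_{\text{bisected}}\frac1{|I|}\le8\sum_{\text{minimal bisected}}\frac1{|I|}\le\frac{8\,\nu_R(\operatorname{int}O)}{\min_O\ell}.$$
Each octave is therefore charged at most $4+64\int_{\operatorname{int}O}(\lambda/\ell)\,d\nu_R$.

There are $O(\log(n/\epsilon))=O(\log n/\epsilon)$ octaves, and the breakpoints of one octave are charged to at most three octaves. Both claims now follow from (7). ∎

## B Proofs from Section 4.2

Let $\omega=dq/d\theta=(1+2s)\beta(1-\beta)$, and let $\omega_k$ be its value at $a_k$. Then $|d\ln\omega/d\theta|=|1-2\beta|\le1$, and $\omega\le\lambda+s\le2\lambda$ on $[s,1-s]$. For distinct breakpoints $j$ and $k$,
$$\rho_k\le|\theta_j-\theta_k|,\qquad\Delta_k\omega_k\rho_k\le2c_0\ell_k,\qquad\ell_j\le2e^{|\theta_j-\theta_k|}\ell_k.\tag{8}$$
For the first inequality, $\omega\le4\lambda_k$ on any bin in $[s,1-s]$ adjacent to $a_k$. Such a bin has $\theta$-length at least $g_k/(4\lambda_k)\ge\rho_k$. The second follows from the definition of $\rho_k$. The third follows from (1): if $a_j>a_k\ge s$, then $a_j/a_k\le2(a_j+s)/(a_k+s)\le2e^{\theta_j-\theta_k}$, and the other case is symmetric. Also $\rho_k\le c_0$, because $g_k\le\lambda_k$.

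**Proof of Lemma 10.** By symmetry we consider the upper tail, with $d>0$. Let $\beta'$ have log-odds $\theta(q)+d$, and let $D$ be the Kullback-Leibler divergence of a $\beta'$-coin from a $\beta$-coin. Taylor's formula for $A(\theta)=\ln(1+e^\theta)$, together with $|(\ln A'')'|\le1$, gives
$$D=\int_0^d(d-u)A''(\theta(q)+d-u)\,du\ge\beta'(1-\beta')(d-1+e^{-d})\ge\tfrac16\min\{\beta',1-\beta'\}\min\{d,d^2\}.$$

Suppose the round ends with $h$ heads and $t$ tails, and that $\hat\theta\ge\theta(q)+d$. Then $h/\beta'\ge t/(1-\beta')$. Since $h,t\ge6/\sigma^2$, it follows that $h/\beta'\ge6/(\sigma^2\min\{\beta',1-\beta'\})$. The log-likelihood ratio of $\beta'$ to $\beta$ is then
$$h\ln\frac{\beta'}\beta-t\ln\frac{1-\beta}{1-\beta'}\ \ge\ \frac h{\beta'}D\ \ge\ \frac{\min\{d,d^2\}}{\sigma^2}\ \ge\ \frac d\sigma-1.$$
The stopped likelihood ratio has mean at most one, so Markov's inequality finishes the proof. ∎

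**Proof of Lemma 11.** In this proof $N$ counts flips. Given $q$ and the past, round $\sigma$ takes at most $(6/\sigma^2)/(\beta(1-\beta))\le8/(\sigma^2\omega)$ flips in expectation. Round $\sigma/2$ is played only if some breakpoint $k$ is open in round $\sigma$, which requires $\sigma>\rho_k$. By Lemma 10,
$$\omega\,\mathbb E[N\mid q]\le C+C\sum_kh_k(\theta(q)),\qquad h_k(\theta)=\sum_{\sigma>\rho_k}\sigma^{-2}\exp\Big(-\frac{(|\theta-\theta_k|-m_k(\sigma))^+}\sigma\Big).$$
Since $\sigma$ ranges over powers of two,
$$\int h_k\,d\theta=\sum_{\sigma>\rho_k}\frac{2+16\ln(\sigma/\rho_k)}\sigma=O(1/\rho_k).$$
We have $dq=\omega\,d\theta$, and the range of $\theta$ has length $O(\log(n/\epsilon))$. Lemma 8 gives the first claim.

For the second, let $Z=\{q:\lambda(q)\le1/(n\epsilon^2)\}$. The set $\theta(Z)$ is a union of two intervals of length $O(\log(1/\epsilon))$. By Lemma 8, every margin is at most some $m^*=O(\log(1/\epsilon))$. If $\theta_k$ is at distance $d_k$ from $\theta(Z)$, then
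$$\int_{\theta(Z)}h_k\,d\theta\le\frac C{\rho_k}\,e^{-(d_k-m^*)^+}.$$
Each octave has $\theta$-length at least $1/4$ and contributes $O(1/\epsilon)$ to $\sum_k1/\rho_k$. Summing over octaves gives $\mathbb E[N\mathbf 1_{q\in Z}]=O(\log(1/\epsilon)/\epsilon)$.

The count $N$ is at most the time to see $\kappa$ heads plus the time to see $\kappa$ tails. So $\mathbb E[N^2\mid q]=O(\kappa^2/\lambda(q)^2)$, and $\mathbb E[N^2\mathbf 1_{q\notin Z}]=O(\kappa^2n\epsilon^2)=O(n/\epsilon^2)$. Therefore
$$\mathbb E\max_iN_i\le\sum_i\mathbb E[N_i\mathbf 1_{q_i\in Z}]+\Big(\sum_i\mathbb E[N_i^2\mathbf 1_{q_i\notin Z}]\Big)^{1/2}=O\Big(\frac n\epsilon\log\frac1\epsilon\Big).\qquad∎$$

**Proof of Lemma 12.** In this proof $C$ does not depend on $c_0$. We treat the part of $E_k$ where $q\le a_k$ and $J>k$. The other part is symmetric, with unreached breakpoints in place of passed ones.

Fix $j\le k$, and put $d_j=\theta_k-\theta_j$ and $\rho=\min\{\rho_j,\rho_k\}$. If $J>k$, then in the first round that makes $J^->k$, all of the breakpoints $1,\dots,k$ are passed. If also $\theta(q)=\theta_j-u$ with $u\ge0$, then in that round
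$$\hat\theta-\theta(q)>u+\max\{m_j,\ d_j+m_k\}\ge u+\tfrac12d_j+\tfrac12\max\{m_j,m_k\}.$$
Apply Lemma 10, take a union bound over rounds, and integrate over $u$ using $dq\le\omega_je^u\,du$. This gives
$$\Pr[q\le a_j,\ J>k]\le C\omega_j\sum_\sigma\sigma\,e^{-d_j/(2\sigma)}\min\{1,\rho/\sigma\}^4.$$
Because $\sigma\le1/4$,
$$e^{-d_j/(2\sigma)}\le Ce^{-d_j}(1+d_j/\sigma)^{-2}\le Ce^{-d_j}(1+\sigma/\rho)^2(1+d_j/\rho)^{-2}.$$
Also $\sum_\sigma\sigma(1+\sigma/\rho)^2\min\{1,\rho/\sigma\}^4\le16\rho$. Writing $t_j=(1+d_j/\rho)^{-2}$, we obtain
$$\Pr[q\le a_j,\ J>k]\le C\omega_j\rho_je^{-d_j}t_j.\tag{9}$$
For $j=k$ this is at most $Cc_0\lambda_k$.

For $q\le a_k$ we have $0\le\bar z(q)-p\le\sum_{j\le k}\Delta_j\mathbf 1_{q\le a_j}$. By (8) and (9),
$$\mathbb E\big[|\bar z-p|\,\mathbf 1_{q\le a_k,\,J>k}\big]\le Cc_0\,\ell_k\sum_{j\le k}t_j.$$
The terms $t_k$ and $t_{k-1}$ are at most $1$. For $j\le k-2$, (8) gives $\rho_j\le d_j-d_{j+1}$, so
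$$t_j\le\frac{\rho_j\rho_k}{d_j^2}\le\rho_k\Big(\frac1{d_{j+1}}-\frac1{d_j}\Big).$$
These terms sum to at most $\rho_k/d_{k-1}\le1$. Hence $\sum_{j\le k}t_j\le3$, and both claims hold for small enough $c_0$. ∎

## C Densities and Revenue

Take either of our discrete instances, with value functions $v_i(q)$, and let $\zeta>0$. Choose functions $\phi_i$ on $[0,1]$ with continuous, strictly negative derivatives and $\int_0^1|\phi_i^+-v_i|\le\zeta$.

For welfare, take $\phi_i$ positive and use it as the new value function. For revenue, let $\phi_i$ fall steeply near $q=1$ so that $\int_0^1\phi_i=0$. The value function $q\mapsto\frac1q\int_0^q\phi_i$ then has a negative derivative, ends at zero, and has virtual value $\phi_i$. In both cases the assumptions of Section 2 hold.

Couple the old and new instances through quantiles. A strategy in the new instance is a mixed strategy in the old one, with the same bid distribution. Both environments are downward closed, so $f(\phi)=f(\phi^+)$ and the two optima differ by at most $n\zeta$. The new virtual surplus of any allocation rule exceeds its old welfare by at most $n\zeta$.

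For small $\zeta$, a $1-\epsilon$ approximation in the new instance is therefore a $1-2\epsilon$ approximation in the old one, with the same sample counts. For revenue in equilibrium, this uses Theorem 1. The lower bounds transfer after adjusting constants. ∎

## D Proof of Theorem 16

By Appendix C it suffices to treat welfare in the example of Section 1.1, with bids ordered by quantile. Let $q=1/(2n)$. For each of the $n-1$ agents with random values, let $H_i$ be the event that her value is $1$, and let $A_i$ be the event that she is served. Let $D_i$ be the event that all the other random values are $0$. Then $\Pr[D_i]\ge1/2$. Define $\eta_i=\Pr[H_i\triangle A_i\mid D_i]/q$.

The events $D_i\cap(H_i\triangle A_i)$ are disjoint, and each loses welfare at least $1/2$. Since $\mathrm{OPT}\le1$, we have $\sum_i\eta_iq/4\le\epsilon$. At least half of these agents therefore have $\eta_i\le\eta:=32\epsilon$. Fix such an agent $i$.

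Condition on $D_i$, and regard the other agents' quantiles and comparisons as private randomness. The algorithm becomes an ordinal rule for agent $i$, whose output is whether she is served. This rule is invariant. Since $\min\{N^2/\tau,\tau\}\le N$, Lemma 17 gives $\mathbb E[N_i\mathbf 1_{H_i}\mid D_i]\ge c/\eta$. The events $H_i\cap D_i$ are disjoint, so
$$\sum_i\mathbb E[N_i]\ge\mathbb E\max_iN_i\ge\sum_i\mathbb E[N_i\mathbf 1_{H_i\cap D_i}]=\Omega(n/\epsilon).$$

For the logarithmic term, continue to condition on $D_i$. Suppose the rule is told that every sample is below the bid. Let $\alpha_t$ be the probability that it then serves $i$ after at most $t$ samples, and let $\gamma_t$ be the probability that it asks for more than $t$.

The first $t$ samples are in fact all below the bid with probability $1/(t+1)$. Hence $\alpha_t/(t+1)\le\Pr[A_i]\le2q$ and $\Pr[N_i>t]\ge\gamma_t/(t+1)$. Given $H_i$, one of the first $t$ samples is above the bid with probability at most $tq$. So for $\eta\le1/4$,
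$$\tfrac34\le\Pr[A_i\mid H_i]\le tq+\alpha_t+\gamma_t\le3q(t+1)+\gamma_t.$$
Thus $\gamma_t\ge1/2$ whenever $t+1\le n/6$. Summing over these $t$ gives $\mathbb E[N_i\mid D_i]\ge\frac12\ln(n/6)$, and so $\sum_i\mathbb E[N_i]=\Omega(n\log n)$. ∎
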